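# A short convergence proof for an inertial projection method for general quasi variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Noor, Noor and Mohsen proved that a four-step inertial projection method converges strongly to the solution of a general quasi variational inequality. They assume relaxed cocoercive Lipschitz operators, Lipschitz dependence of the projection on the base point, a condition on the constants and the step size, a divergent sum of outer relaxation parameters, and summable inertial terms. We prove their theorem by the standard contraction estimate followed by one induction on nested balls. The proof needs no lemma on recursive inequalities and gives an explicit error bound. It does not use the summability hypothesis, which turns out to follow from the others.

**Keywords:** quasi variational inequality; projection operator; inertial methods; contraction; convergence

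**Mathematics Subject Classification:** 49J40, 47H10, 90C33

## 1. Introduction

Variational inequalities go back to Stampacchia [1]. Bensoussan and Lions [2] allowed the constraint set to depend on the unknown, which gives a quasi variational inequality. Noor [3] added a second operator, which gives a general quasi variational inequality.

The usual way to solve these problems is to rewrite them, by means of a projection, as fixed point equations for a contraction; see Noor [3, 4] and Noor and Oettli [5]. One can then apply an averaged iteration, such as the three-step scheme of Noor [6], and add an inertial term in the manner of Alvarez and Attouch [7].

Inertial methods for quasi variational inequalities were studied by Shehu et al. [8] and Jabeen et al. [9]. Yao et al. [10] considered linear convergence for a method whose inertial factor, of either sign, is determined by the relaxation parameter. Maulén et al. [11] used a Lyapunov function to bound the error of inertial Krasnoselskii–Mann iterations for quasi-contractions. They need no summability hypothesis, but they impose an inequality coupling inertia and relaxation. The schemes in [10, 11] differ from the one treated here.

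Our subject is Theorem 4.1 of Noor, Noor and Mohsen [12], on a four-step inertial method. The proof in [12] treats inertia as an additive error. It estimates each of the four stages, substitutes the estimates into one another, and applies Xu's lemma [13] to the resulting perturbed recursion.

In this paper, one induction replaces all three of these steps. Every stage of the method is a convex combination, so it is enough to know which ball about the solution contains each point. We take the radii that govern the one-step averaged iteration without inertia. The inertial point lags by at most one ball, and the next application of the contraction removes the lag. No error term arises. This proves the theorem of [12] under its hypotheses, with the summability condition omitted, and gives an error bound. We also prove the fixed point equivalence and the existence of a solution, which are used in [12] without proof.

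The reduction to a contraction and its constant are not new [3–5, 12]. Nested sets are a classical tool for iterations with delays, see Bertsekas [14], and rates for such iterations are given by Feyzmahdavian and Johansson [15]. Our contribution is the observation that this method absorbs its delay with no change in the radii. The only results we use without proof are Banach's fixed point theorem and the existence and uniqueness of the metric projection.

## 2. Basic definitions and results

Let $H\neq\{0\}$ be a real Hilbert space and let $T,g:H\to H$. For each $u\in H$, let $K(u)\subset H$ be nonempty, closed and convex. The *general quasi variational inequality* asks for $\mu\in H$ such that $g(\mu)\in K(\mu)$ and

$$\langle T\mu,\ g(v)-g(\mu)\rangle\ge 0\qquad\text{for all } v\in H \text{ with } g(v)\in K(\mu). \tag{2.1}$$

**Definition 2.1.** Let $\xi\ge0$ and $r>0$. A map $S:H\to H$ is *relaxed $(\xi,r)$-cocoercive* if

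$$\langle Su-Sv,\,u-v\rangle\ge-\xi\|Su-Sv\|^2+r\|u-v\|^2\qquad\text{for all } u,v\in H.$$

It is *$\eta$-Lipschitz* if $\|Su-Sv\|\le\eta\|u-v\|$ for all $u,v\in H$, and a *contraction* if this holds with some $\eta<1$.

Banach's theorem states that a contraction of $H$ has exactly one fixed point. For a nonempty closed convex set $C\subset H$, let $\Pi_C[w]$ denote the unique point of $C$ nearest to $w$. We recall its textbook properties [16], with their proof.

**Lemma 2.1.** *We have $p=\Pi_C[w]$ if and only if $p\in C$ and $\langle p-w,z-p\rangle\ge0$ for all $z\in C$. Both $\Pi_C$ and $I-\Pi_C$ are $1$-Lipschitz.*

*Proof.* For $p,z\in C$, the convex function $s\mapsto\|p+s(z-p)-w\|^2$ on $[0,1]$ is least at $0$ exactly when its derivative there, $2\langle p-w,z-p\rangle$, is nonnegative. This gives the first claim. Adding the inequalities for $p=\Pi_C[w]$, $z=p'$ and for $p'=\Pi_C[w']$, $z=p$ shows that $p-p'$ and $(w-p)-(w'-p')$ have nonnegative inner product. Hence neither vector is longer than their sum $w-w'$. □

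**Assumption 2.1.** There is a constant $\lambda\ge0$, written $\upsilon$ in [12], such that

$$\|\Pi_{K(u)}[w]-\Pi_{K(v)}[w]\|\le\lambda\|u-v\|\qquad\text{for all } u,v,w\in H.$$

## 3. Inertial projection method

Fix $\rho>0$ and put

$$F(u)=u-g(u)+\Pi_{K(u)}[g(u)-\rho Tu]. \tag{3.1}$$

**Lemma 3.1.** *If $g$ is onto, the solutions of (2.1) are exactly the fixed points of $F$.*

*Proof.* The equation $F(\mu)=\mu$ reads $g(\mu)=\Pi_{K(\mu)}[g(\mu)-\rho T\mu]$. By Lemma 2.1, it means that $g(\mu)\in K(\mu)$ and $\langle T\mu,z-g(\mu)\rangle\ge0$ for all $z\in K(\mu)$. Since every $z$ has the form $g(v)$, this is (2.1). □

In terms of $F$, Algorithm 3.9 of [12] takes the following form.

**Algorithm 3.1.** Given $\mu_0,\mu_1\in H$ and $\alpha_n,\beta_n,\gamma_n,\Theta_n\in[0,1]$, set for $n\ge1$

$$
\begin{aligned}
\omega_n&=\mu_n-\Theta_n(\mu_n-\mu_{n-1})=(1-\Theta_n)\mu_n+\Theta_n\mu_{n-1},\\
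x_n&=(1-\gamma_n)\mu_n+\gamma_nF(\omega_n),\\
y_n&=(1-\beta_n)\mu_n+\beta_nF(x_n),\\
\mu_{n+1}&=(1-\alpha_n)\mu_n+\alpha_nF(y_n).
\end{aligned}
$$

The minus sign in $\omega_n$ is the one used throughout [12]. The opposite sign is treated in Remark 4.2.

## 4. Convergence analysis

The hypotheses below are those of [12, Theorem 4.1], without the condition $\sum_n\Theta_n\|\mu_n-\mu_{n-1}\|<\infty$.

**Theorem 4.1.** *Suppose that:*

i. *each $K(u)$ is nonempty, closed and convex, and Assumption 2.1 holds;*

ii. *$T$ is relaxed $(\xi_1,r_1)$-cocoercive and $\eta_1$-Lipschitz, and $g$ is relaxed $(\xi_2,r_2)$-cocoercive and $\eta_2$-Lipschitz, where $\eta_1,\eta_2>0$;*

iii. *with $s_i=r_i-\xi_i\eta_i^2$, $\ a=\sqrt{1-2s_2+\eta_2^2}$ and $k=2a+\lambda$,*

$$\left|\rho-\frac{s_1}{\eta_1^2}\right|<\frac{\sqrt{s_1^2-\eta_1^2k(2-k)}}{\eta_1^2},\qquad s_1>\eta_1\sqrt{k(2-k)},\qquad k<1; \tag{4.1}$$

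iv. *$\alpha_n,\beta_n,\gamma_n,\Theta_n\in[0,1]$ and $\sum_{n\ge1}\alpha_n=\infty$.*

*Then (2.1) has a unique solution $\mu$, and for all $\mu_0,\mu_1\in H$ the sequence of Algorithm 3.1 converges strongly to $\mu$. More precisely, put $t=\sqrt{1-2\rho s_1+\rho^2\eta_1^2}$ and $\vartheta=k+t$. Then $\vartheta<1$ and, for $n\ge1$,*

$$\|\mu_{n+1}-\mu\|\le\max\{\|\mu_0-\mu\|,\|\mu_1-\mu\|\}\prod_{j=1}^n\bigl(1-(1-\vartheta)\alpha_j\bigr). \tag{4.2}$$

*Proof.* **The solution.** Let $A=I-g$ and $B=I-\rho T$. Expanding the square and using (ii) gives

$$\|Bu-Bv\|^2\le(1-2\rho r_1)\|u-v\|^2+(2\rho\xi_1+\rho^2)\|Tu-Tv\|^2\le t^2\|u-v\|^2 .$$

So $t$ is real and $B$ is $t$-Lipschitz. The same computation with $(g,1)$ in place of $(T,\rho)$ shows that $A$ is $a$-Lipschitz. Since $F(u)=Au+\Pi_{K(u)}[Bu-Au]$, Assumption 2.1 and Lemma 2.1 give

$$\|F(u)-F(v)\|\le\bigl(a+\lambda+(t+a)\bigr)\|u-v\|=\vartheta\|u-v\|.$$

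Squaring the first inequality in (4.1) gives $t^2<(1-k)^2$. As $k<1$, we get $\vartheta<1$, so $F$ has a unique fixed point $\mu$. Also $a<1$, so for each $z\in H$ the map $u\mapsto z+Au$ has a fixed point, at which $g(u)=z$. Thus $g$ is onto, and $\mu$ is the unique solution of (2.1) by Lemma 3.1.

**Convergence.** Let $D_n$ be the closed ball about $\mu$ of radius $R_n$, where

$$R_0=R_1=\max\{\|\mu_0-\mu\|,\|\mu_1-\mu\|\},\qquad R_{n+1}=(1-\alpha_n)R_n+\alpha_n\vartheta R_n\quad(n\ge1).$$

For $n\ge1$ we have $\vartheta R_{n-1}\le R_n\le R_{n-1}$, and therefore

$$F(D_{n-1})\subset D_n\subset D_{n-1}. \tag{4.3}$$

We claim that $\mu_n\in D_n$ for all $n$. This holds for $n=0,1$. Suppose it holds for $n-1$ and $n$. Since balls are convex, (4.3) gives in turn $\omega_n\in D_{n-1}$, $x_n\in D_n$ and $y_n\in D_n$. Hence

$$\|\mu_{n+1}-\mu\|\le(1-\alpha_n)R_n+\alpha_n\vartheta R_n=R_{n+1}.$$

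This proves the claim, which is (4.2). The product in (4.2) is at most $\exp\bigl(-(1-\vartheta)\sum_{j\le n}\alpha_j\bigr)$, which tends to $0$ by (iv). □

The two special cases stated in [12] follow, also without the summability condition.

**(I)** If $K(u)=K$ is constant, take $\lambda=0$, so that $k=2a$. This gives [12, Theorem 4.2].

**(II)** If in addition $g=I$, take $\xi_2=0$ and $r_2=\eta_2=1$. Then $k=0$, and (4.1) becomes $0<\rho<2s_1/\eta_1^2$. This gives [12, Theorem 4.3].

The following remarks are supplements and play no part in the proof above. Each is set under the hypotheses of Theorem 4.1, except for the change it describes.

**Remark 4.1.** The omitted summability condition holds automatically. Indeed,

$$\|\mu_{n+1}-\mu_n\|=\alpha_n\|F(y_n)-\mu_n\|\le2\alpha_nR_n=\frac{2(R_n-R_{n+1})}{1-\vartheta},$$

and the right side telescopes.

**Remark 4.2.** Convergence persists if $\omega_n$ is replaced by any points with $\|\omega_n-\mu_n\|\to0$, although we do not claim (4.2) in that case. This covers the usual extrapolation $\omega_n=\mu_n+\Theta_n(\mu_n-\mu_{n-1})$ under the summability condition of [12].

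To see this, fix $\varepsilon>0$ and choose $N$ with $\|\omega_n-\mu_n\|\le(1-\vartheta)\varepsilon$ for $n\ge N$. Use the radii

$$R_N=\max\{\varepsilon,\|\mu_N-\mu\|\},\qquad R_{n+1}=\max\{\varepsilon,\ (1-(1-\vartheta)\alpha_n)R_n\}.$$

If $n\ge N$ and $\mu_n\in D_n$, then $\|F(\omega_n)-\mu\|\le\vartheta R_n+(1-\vartheta)\varepsilon\le R_n$. As before, $x_n,y_n\in D_n$ and $\mu_{n+1}\in D_{n+1}$. By (iv), $R_n=\varepsilon$ for all large $n$, so $\|\mu_n-\mu\|\le\varepsilon$ for those $n$.

**Remark 4.3.** Theorem 4.1 remains true with the smaller constant $k=a+\lambda$. This follows from the moving set estimate of Nesterov and Scrimali [17], which takes the following form here. For fixed $u$, the map

$$\Phi(p,q)=p+\Pi_{K(u)}[q-p]=q-(I-\Pi_{K(u)})[q-p]$$

is $1$-Lipschitz in each variable, by Lemma 2.1. We have $F(u)=\Phi(Au,Bu)$ and $\|\Phi(Av,Bv)-F(v)\|\le\lambda\|u-v\|$. So $F$ is $(a+t+\lambda)$-Lipschitz, and the rest of the proof is unchanged.

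## 5. Conclusions

Once the projection map is known to be a contraction, the convergence theorem of [12] follows from the inclusions (4.3) and the convexity of balls. Under the hypotheses of Theorem 4.1, the summability condition is redundant, and the error satisfies the bound (4.2), which does not depend on $\beta_n$, $\gamma_n$ or $\Theta_n$. If in addition $\inf_n\alpha_n>0$, this bound decays geometrically.
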